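# The sample complexity of detecting a bounded-degree difference between dense, weakly coupled Markov random fields

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cai et al. (2019) showed that a changed edge between two sparse binary Markov random fields on $p$ nodes can be detected at the rate $(\log p/n)^{1/2}$. We ask whether sparsity of the differential network can replace sparsity of the two networks. Our models have no external field, and their interaction matrices have spectral norm at most a small constant. They may be dense, but differ in at most $d$ edges at each node. If $d$ is below one constant, the rate survives. If $d$ is fixed and exceeds a second constant, it fails for every test: the number of observations per group needed to detect a change of small fixed size lies between $\exp\{c(\log p)^{1/2}\}$ and $\exp\{C(\log p)^{1/2}\}$. When $d\to\infty$ and $\log d=o(\log p)$, this number is $\exp[\{1+o(1)\}(2\log p\log d)^{1/2}]$. The lower bound hides strong changes behind a cascade of weaker changes placed on expander graphs. A scan over sparse matrices attains the exponent.

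*Some key words:* Differential network; Expander graph; Ising model; Minimax lower bound; Two-sample testing.

## 1. INTRODUCTION

### 1.1. *Markov random fields with dense interactions*

A binary Markov random field without external field has distribution

$$
\mathrm{pr}_\Theta(x)\propto\exp(x^T\Theta x/2),\qquad x\in\{-1,1\}^p,\tag{1}
$$

where $\Theta$ is symmetric with zero diagonal. Cai et al. (2019) used (1) to describe dichotomized microbial abundances. Their theory requires the rows of $\Theta$ to have bounded $\ell_1$ norms and to be accurately estimable from $n$ observations. Degrees of order $o\{n^{1/2}/(\log p)^{3/2}\}$ suffice for the second requirement.

A community in which each taxon interacts weakly with very many others need not meet either requirement. We therefore bound only the spectral norm of $\Theta$. This is a standard weak dependence condition (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022), and it allows all edges to be present.

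### 1.2. *Differential network analysis*

Given $n$ observations from each of $\mathrm{pr}_{\Theta_1}$ and $\mathrm{pr}_{\Theta_2}$, write $\Delta=\Theta_1-\Theta_2=(\delta_{r,t})$ and consider

$$
H_0:\Delta=0\quad\text{versus}\quad H_1:\max_{r<t}|\delta_{r,t}|\ge\rho .\tag{2}
$$

Theorem 2 of Cai et al. (2019) identifies $(\log p/n)^{1/2}$ as the optimal order of $\rho$ under their assumptions. Their motivation is that $\Delta$ is sparse, but their assumptions concern $\Theta_1$ and $\Theta_2$ separately. The natural improvement is to move the degree condition from the two networks to their difference.

Direct methods already allow dense networks (Zhao et al., 2014; Liu et al., 2017; Kim et al., 2021), but their guarantees depend on the total number or total weight of the changed edges. Gangrade et al. (2020) proved lower bounds for testing changes in Ising models, which become large at low temperature or for vanishing edge weights. Ghoshal & Honorio (2019) proved a lower bound of order $d\log(p/d)$ for recovering a difference of degree $d$ between Gaussian structural equation models. For fixed degrees and weights, both lower bounds are at most logarithmic in $p$.

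### 1.3. *Our contribution*

We show that the natural improvement is possible for small degrees and impossible for large constant degrees. Suppose that both spectral norms are at most a small constant $\epsilon$, and that $\Delta$ has maximum degree $d$. If $d\le c/\epsilon$, the rate $(\log p/n)^{1/2}$ is attainable. If $d\ge C/\epsilon^4$ and $\log d=o(\log p)$, the sample size $n^*$ needed for a small fixed $\rho$ satisfies

$$
\log n^*=\{1+o(1)\}\,[\,2\log p\,\{\log d+O(1)\}\,]^{1/2},
$$

where the $O(1)$ term is bounded in terms of $\epsilon$. Thus $n^*$ exceeds every power of $\log p$ and is smaller than every power of $p$. To our knowledge, neither this rate nor any superlogarithmic lower bound was known for a bounded-degree difference between weakly coupled models.

Ren et al. (2015) masked one entry of a Gaussian precision matrix with many small entries in the same rows. A degree bound prevents this. Our construction uses the unknown common network to pass the masking through many layers, and gains a factor of order $d^{1/2}$ at each layer. The upper bound shows that no larger gain is possible, apart from a constant factor.

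## 2. GLOBAL TESTING OF DENSE MARKOV NETWORKS

### 2.1. *Notation and problem set-up*

For a matrix $A$, let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be its singular values, padded with zeros. We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\|A\|_{(k)}=\sum_{i\le k}\sigma_i(A)$. The inner product is $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The largest number of nonzero entries in a row is $\deg(A)$; for symmetric $A$ we have $\|A\|\le\deg(A)\|A\|_{\max}$. Setting the diagonal to zero gives $A^\circ$, and $\|A^\circ\|\le2\|A\|$. The Euclidean norm of a vector or array is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

Let $\mathcal G(\epsilon)$ be the set of symmetric $p\times p$ matrices with zero diagonal and spectral norm at most $\epsilon$. The alternatives are

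$$
\mathcal V(d,\rho)=\{(\Theta_1,\Theta_2)\in\mathcal G(\epsilon)^2:\ \deg(\Delta)\le d,\ \|\Delta\|_{\max}\ge\rho\}.
$$

All $2n$ observations are independent. The minimax risk for (2) is

$$
\mathcal R=\inf_\Psi\Big\{\sup_{\Theta_1=\Theta_2\in\mathcal G(\epsilon)}\mathrm{pr}(\Psi=1)+\sup_{\mathcal V(d,\rho)}\mathrm{pr}(\Psi=0)\Big\}.
$$

Let $n^*$ be the least $n$, and $\rho^*$ the infimum of those $\rho$, for which $\mathcal R\le1/2$.

### 2.2. *From differential networks to differential correlations*

Let $\Sigma(\Theta)=E_\Theta(XX^T)$ and $\Gamma=\Sigma(\Theta_1)-\Sigma(\Theta_2)$. We avoid estimating either network by comparing $\Gamma$ with $\Delta$.

**PROPOSITION 1.** *There are absolute constants $C_0$ and $\epsilon_1>0$, with $C_0\epsilon_1\le1/2$, such that for $\epsilon\le\epsilon_1$, $\Theta_1,\Theta_2\in\mathcal G(\epsilon)$ and every unitarily invariant norm,*

$$
|||\Gamma-\Delta|||\le C_0\epsilon\,|||\Delta|||.
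$$

The entrywise maximum norm is not unitarily invariant, so a large entry of $\Delta$ need not appear in $\Gamma$. Proposition 1 also gives a short proof of the following concentration bound of Hanson–Wright type.

**LEMMA 1.** *Let $\hat\Sigma$ be the average of $XX^T$ over $n\ge1$ observations from $\mathrm{pr}_\Theta$, where $\Theta\in\mathcal G(\epsilon_1/2)$. There is an absolute constant $C_1$ such that, for symmetric $B$ and $t>0$,*

$$
\mathrm{pr}\big[|\langle B,\hat\Sigma-\Sigma(\Theta)\rangle|>C_1\{\|B\|_F(t/n)^{1/2}+\|B\|t/n\}\big]\le2e^{-t}.
$$

### 2.3. *The testing procedures*

Put $\hat\Gamma=\hat\Sigma_1-\hat\Sigma_2$ and $\lambda=(\log p/n)^{1/2}$. The first test is an unstandardized form of the covariance test of Cai et al. (2013):

$$
\Psi_{\max}=I(\|\hat\Gamma\|_{\max}>4\lambda).
$$

For the second, let $\mathcal A_s$ consist of the symmetric matrices with zero diagonal, entries in $p^{-2}\mathbb Z\cap[-1,1]$, and at most $s$ nonzero entries above the diagonal. For $A\in\mathcal A_s$, fix a spectral decomposition $A=\sum_i\nu_iv_iv_i^T$ with $|\nu_1|\ge|\nu_2|\ge\cdots$. Define

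$$
B_k(A)=\sum_{i\le k}\mathrm{sign}(\nu_i)v_iv_i^T,\qquad \tau_{k,s}=20C_1\{\lambda(ks)^{1/2}+\lambda^2s\}.
$$

Set $\Psi_{\rm scan}=1$ if $\langle B_k(A),\hat\Gamma\rangle>\tau_{k,s}$ for some $1\le k\le p$, $1\le s\le p^2$ and $A\in\mathcal A_s$. Neither test uses $d$.

## 3. THEORETICAL PROPERTIES

### 3.1. *Assumptions*

Let $\epsilon_0\le\epsilon_1/2$ be a sufficiently small absolute constant, and fix $\epsilon\in(0,\epsilon_0]$ throughout.

*Assumption 1.* Both $\Theta_1$ and $\Theta_2$ belong to $\mathcal G(\epsilon)$.

*Assumption 2.* The differential network satisfies $\deg(\Delta)\le d$.

To compare these with the conditions of Cai et al. (2019), put $u_r=(\Theta X)_r$. Their nodewise information matrix, and the reciprocal of their entrywise variance, are

$$
Q_r=E\{\mathrm{sech}^2(u_r)X_{-r}X_{-r}^T\},\qquad F_{r,t}=\min_hE[\mathrm{sech}^2(u_r)\{X_t-h(X_{-\{r,t\}})\}^2].
$$

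**LEMMA 2.** *For $\Theta\in\mathcal G(\epsilon_0)$, the eigenvalues of $Q_r$ lie in $[1/4,3/2]$, and $1/2\le F_{r,t}\le1$.*

Hence their eigenvalue condition holds, and their standardized difference is within a factor of two of $n^{1/2}|\delta_{r,t}|$. Their Assumption 3 limits the number of entries in a row that exceed a negative power of $\log p$. It also holds, because each row has Euclidean norm at most $\epsilon$. The conditions on the networks that we drop are the $\ell_1$ bound on the rows and the existence of accurate initial estimators.

### 3.2. *Size and power of the global tests*

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold and that $2\le n\le p$. Both tests have Type I error at most $3p^{-2}$. The power is at least $1-3p^{-2}$:*

(i) *for $\Psi_{\max}$, if $d\le1/(2C_0\epsilon)$ and $\|\Delta\|_{\max}>16\lambda$;*

(ii) *for $\Psi_{\max}$, if $d\ge2$ and $\|\Delta\|>16d\lambda\exp\{(2\log p\log d)^{1/2}\}$;*

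(iii) *for $\Psi_{\rm scan}$, if*

$$
\|\Delta\|>C\,d^2n^{-1/2}(\log p)\exp\big[\{\tfrac12\log p\,\log(16d)\}^{1/2}\big].
$$

Parts (ii) and (iii) apply to (2) because $\|\Delta\|\ge\|\Delta\|_{\max}$.

### 3.3. *Lower bound and optimality*

Define

$$
\gamma=\epsilon/100,\qquad g=\gamma^2d^{1/2}/44,\qquad d_0=(88/\gamma^2)^2,
$$

so that $g\ge2$ when $d\ge d_0$. The next theorem is our main result.

**THEOREM 2.** *Let $n\to\infty$, and let the integers $p$, $d\ge d_0$ and $j\ge1$, which may depend on $n$, satisfy*

$$
g^j\le\gamma n^{1/2},\qquad p\ge n^{40}g^{j^2}.\tag{3}
$$

*Put $\rho=\gamma^2g^jn^{-1/2}/4$. There is a prior on $\mathcal V(d,\rho)$ under which the law of the two samples is within $o(1)$, in total variation, of their law when $\Theta_1=\Theta_2=0$. In particular, $\mathcal R\to1$.*

*Remark 1.* The construction can be described informally. The nodes form layers, and each layer is divided into blocks. Dense random edges, common to both populations, join successive layers. A change in the variance of the block sums in one layer alters the effective interaction within the preceding layer, as in the reaction term of Thouless et al. (1977). We shape this reaction so that it turns a changed expander into a changed complete graph, whose entries are too small to be seen. An expander approximates a complete graph with relative spectral error of order $d^{-1/2}$. The next layer can therefore be weaker by the factor $g$. After $j$ steps the remaining change is of order $n^{-1/2}$ and needs no masking.

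**COROLLARY 1.** *Fix $0<\rho\le\gamma^3/8$ and let $p\to\infty$.*

(i) *If $1\le d\le1/(2C_0\epsilon)$, then $n^*\asymp\log p$.*

(ii) *If $d\ge d_0$ and $\log d=o(\log p)$, then*

$$
\{1-o(1)\}\{2\log p\log(4d/d_0)\}^{1/2}\le\log n^*\le\{1+o(1)\}\{2\log p\log(16d)\}^{1/2}.
$$

*If also $d\to\infty$, then $\log n^*\sim(2\log p\log d)^{1/2}$.*

The loss is already present when the dimension is polynomial in $n$.

**COROLLARY 2.** *Fix $d\ge d_0$. If $n\to\infty$, $p\ge n^{41}$ and $\log p=o\{(\log n)^2\}$, then $\log(n^{1/2}\rho^*)\asymp(\log p)^{1/2}$.*

*Remark 2.* Theorem 2(i) of Cai et al. (2019) gives power tending to one when a standardized difference reaches $4(\log p)^{1/2}$. Suppose that their $\ell_1$ bound and their conditions on the initial estimators are replaced by Assumptions 1 and 2. In the setting of Corollary 2, no test then has this property, even if $4(\log p)^{1/2}$ is raised to an arbitrary power.

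### 3.4. *False discovery rate control in multiple testing*

**COROLLARY 3.** *In the setting of Theorem 2, consider any procedure for the hypotheses $\delta_{r,t}=0$ whose false discovery rate at $\Theta_1=\Theta_2=0$ is at most $\alpha$. At some pair in $\mathcal V(d,\rho)$, it makes no discovery with probability at least $1-\alpha-o(1)$.*

## 4. DISCUSSION

A bounded number of changes at each node does not make differential network analysis a local problem. Weak changes at distant nodes can act through the common network and cancel a strong change. Our example needs many changed edges in total, so it is consistent with guarantees that restrict their total number.

The constants, including the exponent 40 in (3), have not been optimized, and the results do not cover all parameter ranges. We have not located the transition between degrees of order $\epsilon^{-1}$ and $\epsilon^{-4}$, or found the exact constant in $\log n^*$ for fixed $d$. The scan test takes exponential time. The maximum test takes $O(np^2)$ operations, and our bound on its logarithmic sample size is twice the optimum as $d\to\infty$. We do not know whether a polynomial-time test attains the optimum.

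## APPENDIX

### A.1. *A lemma on Gaussian space*

We work on Wiener space, with sample point $\omega$ and Malliavin gradient $\nabla$. A random vector $V$ is $a$-Lipschitz if $|V(\omega+h)-V(\omega)|\le a|h|$ for Cameron–Martin directions $h$. Odd and even refer to the map $\omega\mapsto-\omega$. For scalar $F$ and $q\ge2$,

$$
\mathrm{var}(F)\le\|\nabla F\|_2^2,\qquad \|F\|_q^2\le\|F\|_2^2+\int_2^q\|\nabla F\|_s^2\,ds.\tag{A1}
$$

The first is the Gaussian Poincaré inequality. The second holds because the Gaussian logarithmic Sobolev inequality gives $d\|F\|_s^2/ds\le\|\nabla F\|_s^2$ (Aida & Stroock, 1994). We iterate it over derivatives, in the manner of Adamczak & Wolff (2015).

**LEMMA A1.** *Let $D_i=\mathrm{diag}(f_i)$, where each $f_i\in[-1,1]^p$ is even and 1-Lipschitz. Let $\zeta$ be odd and 1-Lipschitz, and let $A_i$ be deterministic with $\|A_i\|\le1$. For $|u|\le1$, $k\ge0$ and $q\ge2$,*

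$$
\|u^TD_kA_k\cdots D_1A_1\zeta\|_q\le22^ke^q .
$$

*Proof.* Consider first a vector of the form $a=A_1D_1\cdots A_rD_ru$, with $r\ge0$. We claim that for any random vector $b$,

$$
\big\|\,|a\odot b|\,\big\|_q\le4^r\max_t\|b_t\|_{q+r+2},\tag{A2}
$$

where $\odot$ is the entrywise product.

For $S\subset\{1,\dots,r\}$, replace each $D_i$ with $i\in S$ by a coordinate projection $e_{t_i}e_{t_i}^T$. Let $F_{S,t}$ be the Euclidean norm, over all choices of $(t_i)_{i\in S}$, of the $t$th coordinate of the resulting vector. The other factors are contractions, so summing over the $t_i$ one at a time gives $\sum_tF_{S,t}^2\le1$. The product rule and the Cauchy–Schwarz inequality give $|\nabla F_{S,t}|\le\sum_{i\notin S}F_{S\cup\{i\},t}$.

Put $l=q+r$ and $h_S=(\sum_t\|F_{S,t}\|_{l+2}^2)^{1/2}$. By (A1) and Minkowski's inequality,

$$
h_S\le1+l^{1/2}\sum_{i\notin S}h_{S\cup\{i\}}.
$$

Downward induction on $|S|$ yields $h_\emptyset\le(1+rl^{1/2})^r\le2^{lr}$, since $1+l^{3/2}\le2^l$ for $l\ge2$. As $|a|\le1$, the inequalities of Jensen and Hölder give

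$$
E|a\odot b|^l\le\sum_tE(a_t^2|b_t|^l)\le h_\emptyset^2\max_t\|b_t\|_{l+2}^l .
$$

Taking $l$th roots proves (A2).

We now use induction on $k$. Let $F$ be the variable in the lemma. It is odd, so it has mean zero. For $k=0$, (A1) gives $\|F\|_q\le(q-1)^{1/2}$. For $k\ge1$, the product rule gives $|\nabla F|\le1+\sum_{i=1}^k|a^{(i)}\odot b^{(i)}|$, where

$$
a^{(i)}=A_{i+1}^TD_{i+1}\cdots A_k^TD_ku,\qquad b^{(i)}=A_iD_{i-1}A_{i-1}\cdots D_1A_1\zeta .
$$

By (A2) with $r=k-i$ and the induction hypothesis,

$$
\|\nabla F\|_s\le1+\sum_{r=0}^{k-1}4^r22^{k-1-r}e^{s+r+2}\le16\cdot22^{k-1}e^s .
$$

Finally, (A1) gives $\|F\|_q\le16\cdot22^{k-1}(e^4+e^{2q}/2)^{1/2}\le22^ke^q$. □

### A.2. *Proof of Proposition 1*

We use the Hubbard–Stratonovich representation, as in Bauerschmidt & Bodineau (2019). Montanari & Ren (2026) used Langevin dynamics in this representation to study free energies.

*Step 1: a coupling.* Let $J_k=\Theta_k+2\epsilon I$, whose eigenvalues lie in $[\epsilon,3\epsilon]$. Let $\phi$ have density proportional to $\exp(-\phi^TJ_k^{-1}\phi/2)\prod_r\cosh\phi_r$. Signs that are conditionally independent with mean vector $\tanh\phi$ have law $\mathrm{pr}_{\Theta_k}$. The law of $\phi$ is the invariant law of

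$$
d\phi_t=(-\phi_t+J_k\tanh\phi_t)\,dt+(2J_k)^{1/2}d\omega_t,
$$

and it is unique because the drift is contractive. Drive both equations by one two-sided Brownian motion, and put $\xi_t=2^{1/2}\int_{-\infty}^te^{s-t}d\omega_s$. This vector is standard normal, odd and 1-Lipschitz. Picard iteration gives the stationary solutions

$$
\phi^k_t=J_k^{1/2}\xi_t+J_k\int_0^\infty e^{-s}\tanh\phi^k_{t-s}\,ds\qquad(k=1,2).\tag{A3}
$$

They are odd, with Lipschitz constant at most $(3\epsilon)^{1/2}/(1-3\epsilon)\le2\epsilon^{1/2}$. Writing $z_k=\tanh\phi_0^k$, we have

$$
\Gamma=\big[E\{(z_1-z_2)z_1^T+z_2(z_1-z_2)^T\}\big]^\circ.\tag{A4}
$$

Put $[V]=\sup_{|u|=1}\|u^TV\|_2$, so that $\|E(V_1V_2^T)\|\le[V_1][V_2]$. If $V$ is odd and $a$-Lipschitz, then (A1) gives $[V]\le a$ and $\max_r\|V_r\|_4\le2a$. The vector $\phi_0^k-J_k^{1/2}\xi_0$ is $6\epsilon^{3/2}$-Lipschitz. Also, $|\nabla u^T(z_k-\phi_0^k)|\le2\epsilon^{1/2}|u\odot\phi_0^k\odot\phi_0^k|$. Hence

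$$
[z_k]\le2\epsilon^{1/2},\qquad[z_k-J_k^{1/2}\xi_0]\le C\epsilon^{3/2}.\tag{A5}
$$

*Step 2: the difference.* Let $\delta=\|\Delta\|$ and $H=J_1^{1/2}-J_2^{1/2}$. Then $HJ_1^{1/2}+J_2^{1/2}H=\Delta$. Therefore $H=\int_0^\infty\exp(-tJ_2^{1/2})\Delta\exp(-tJ_1^{1/2})\,dt$, and $\|H\|\le\delta/(2\epsilon^{1/2})$.

Let $D_t=\mathrm{diag}(f_t)$, where $f_t=\int_0^1\mathrm{sech}^2\{s\phi^1_t+(1-s)\phi^2_t\}\,ds$ is even and 1-Lipschitz. By (A3), the vector $\psi_t=\tanh\phi^1_t-\tanh\phi^2_t=D_t(\phi_t^1-\phi_t^2)$ satisfies

$$
\psi_t=D_t\zeta_t+D_tJ_2\int_0^\infty e^{-s}\psi_{t-s}\,ds,\qquad
\zeta_t=H\xi_t+\Delta\int_0^\infty e^{-s}\tanh\phi^1_{t-s}\,ds .
$$

Here $\zeta_t$ is odd and $\delta\epsilon^{-1/2}$-Lipschitz, and $[\zeta_0-H\xi_0]\le2\epsilon^{1/2}\delta$.

Iterate the equation for $\psi_0$. The remainder vanishes because $\psi$ is bounded and $\|J_2\|<1$. The $k$th term is an average of products $D_0J_2D_{t_1}\cdots J_2D_{t_k}\zeta_{t_k}$. For small $\epsilon$, Lemma A1 gives

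$$
[\psi_0-D_0\zeta_0]\le\sum_{k\ge1}e^2\,22^{k+1}(3\epsilon)^k\delta\epsilon^{-1/2}\le C\epsilon^{1/2}\delta .
$$

Let $\eta_r=|\phi^1_{0,r}|+|\phi^2_{0,r}|$, so that $\|\eta_r\|_4\le C\epsilon^{1/2}$. Since $1-\mathrm{sech}^2x\le x^2$ and $|(\mathrm{sech}^2)'(x)|\le2|x|$,

$$
|\nabla u^T(I-D_0)\zeta_0|\le\delta\epsilon^{-1/2}|u\odot\eta\odot\eta|+C\epsilon^{1/2}|u\odot\eta\odot\zeta_0| .
$$

For $|u|=1$, the right side has $L^2$ norm at most $C\epsilon^{1/2}\delta$. By oddness and (A1), the same bound holds for $[(I-D_0)\zeta_0]$. Combining the three estimates gives $[z_1-z_2-H\xi_0]\le C\epsilon^{1/2}\delta$.

By this and (A5), the expectation in (A4) is within $C\epsilon\delta$ of $HJ_1^{1/2}+J_2^{1/2}H=\Delta$ in spectral norm. Thus $\|\Gamma-\Delta\|\le C\epsilon\|\Delta\|$.

*Step 3: other norms.* Let $\dot\Sigma$ be the derivative of $\Sigma$ at $\Theta\in\mathcal G(\epsilon)$, and put $\mathcal L(B)=\dot\Sigma(B^\circ)-B^\circ$ for symmetric $B$. This map is self-adjoint, because $\langle B',\dot\Sigma(B^\circ)\rangle=\mathrm{cov}(X^TB'X,X^TBX)/2$. By Step 2 and continuity in $\Theta$, $\|\mathcal L(B)\|\le C_0\epsilon\|B\|$. By duality, the same bound holds in the trace norm $\|\cdot\|_{(p)}$.

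Write $B=B_1+B_2$, where $B_2$ is obtained by clipping the eigenvalues of $B$ at $\pm\sigma_k(B)$. Then $\|B\|_{(k)}=\|B_1\|_{(p)}+k\|B_2\|$, so $\|\mathcal L(B)\|_{(k)}\le C_0\epsilon\|B\|_{(k)}$. An inequality that holds for all these norms holds for every unitarily invariant norm (Bhatia, 1997, Theorem IV.2.2). Integrating along the segment from $\Theta_2$ to $\Theta_1$ completes the proof. □

### A.3. *Proofs of Lemmas 1 and 2*

For $|s|\le\epsilon_1/(4\|B\|)$, Proposition 1 in the Frobenius norm gives

$$
\log E\exp\{s\langle B,XX^T-\Sigma(\Theta)\rangle/2\}=\frac12\int_0^s\langle B^\circ,\Sigma(\Theta+uB^\circ)-\Sigma(\Theta)\rangle\,du\le\frac38s^2\|B\|_F^2 .
$$

Chernoff's bound proves Lemma 1.

Comparing $\Theta$ with zero in Proposition 1 gives $\|\Sigma(\Theta)-I\|\le1/2$. Lemma 1 with $B=vv^T$ gives $E(v^TX)^4\le C|v|^4$. The rows of $\Theta$ have norm at most $\epsilon_0$, and $1-u_r^2\le\mathrm{sech}^2u_r\le1$. Hence $1/2-C\epsilon_0^2\le v^TQ_rv\le3/2$ for unit vectors $v$.

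Taking $h=0$ shows that $F_{r,t}\le1$. The minimizing $h$ is a weighted conditional mean of $X_t$, so $|h|\le1$. Therefore

$$
F_{r,t}\ge E\{\mathrm{var}(X_t\mid X_{-t})\}-4E(u_r^2)\ge1-E(u_t^2)-4E(u_r^2)\ge1/2 .\qquad\square
$$

### A.4. *Proof of Theorem 1*

*Parts* (i) *and* (ii). By Hoeffding's inequality, $\|\hat\Gamma-\Gamma\|_{\max}\le4\lambda$ with probability at least $1-p^{-2}$. This bounds the Type I error. If this event occurs and $\Psi_{\max}=0$, then $\|\Gamma\|_{\max}\le8\lambda$. We show that this is incompatible with either signal condition.

For (i), Proposition 1 gives $\|\Delta\|_{\max}\le8\lambda+C_0\epsilon d\|\Delta\|_{\max}$, so $\|\Delta\|_{\max}\le16\lambda$.

For (ii), let $\mu_q=\sum_{i\le p}\sigma_i(\Delta)^q$ and $\mu_0=p$. For even $q\ge2$, the entrywise sign matrix of $\Delta^{q-1}$ has degree at most $d^{q-1}$, and hence spectral norm at most $d^{q-1}$. Proposition 1 in the Schatten $q$-norm gives

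$$
\mu_q/2\le\langle\Delta^{q-1},\Gamma\rangle\le8\lambda\sum_{r,t}|(\Delta^{q-1})_{r,t}|\le8\lambda d^{q-1}\mu_{q-1}.
$$

Since $\mu_{q-1}^2\le\mu_q\mu_{q-2}$, we obtain $\mu_q\le(16\lambda d^{q-1})^2\mu_{q-2}$. Iterating up to $q=2j$ yields $\|\Delta\|\le16\lambda d^jp^{1/(2j)}$. Take $j=\lceil\{\log p/(2\log d)\}^{1/2}\rceil$.

*Part* (iii). The set $\mathcal A_s$ has at most $p^{6s}$ elements. Apply Lemma 1 to both samples with $t=10s\log p$. Outside an event of probability at most $\sum_{s\ge1}4p^{1-4s}\le3p^{-2}$, we have $|\langle B_k(A),\hat\Gamma-\Gamma\rangle|\le\tau_{k,s}$ for all $k$, $s$ and $A\in\mathcal A_s$. This bounds the Type I error. If also $\Psi_{\rm scan}=0$, then

$$
\langle B_k(A),\Gamma\rangle\le2\tau_{k,s}\qquad(A\in\mathcal A_s).\tag{A6}
$$

Write $\sigma_k=\sigma_k(\Delta)$, and fix $k\le p$ and $k'\ge k$. Call a row of $\Delta$ heavy if its Euclidean norm exceeds $\sigma_{k'}$. The support of a row meets at most $d^2$ row supports. If there were $d^2k'$ heavy rows, we could choose $k'$ of them with disjoint supports. These orthogonal rows would force $\sigma_{k'}>\sigma_{k'}$. Hence there are fewer than $d^2k'$ heavy rows.

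Form $A$ by retaining the entries of $\Delta$ in heavy rows and the corresponding columns, and rounding them to the grid. Then $A\in\mathcal A_s$ with $s=\min(d^3k',p^2)$. The discarded part is symmetric, with absolute row sums at most $d^{1/2}\sigma_{k'}$. The rounding error has spectral norm at most $1/p\le\lambda$. Thus $\|\Delta-A\|\le d^{1/2}\sigma_{k'}+\lambda$.

We have $\langle B_k(A),A\rangle=\|A\|_{(k)}$ and $|\langle B_k(A),M\rangle|\le\|M\|_{(k)}$ for every $M$. By Proposition 1,

$$
\langle B_k(A),\Gamma\rangle\ge\|\Delta\|_{(k)}/2-2k\|\Delta-A\|.
$$

Put $z=\lambda(d^3k'/k)^{1/2}\ge\lambda$. Comparison with (A6) gives $\sigma_k\le4d^{1/2}\sigma_{k'}+C(z+z^2)$. Since $\sigma_k\le1$, the term $z^2$ can be dropped after enlarging $C$. With $a=4d^{1/2}$,

$$
\sigma_k\le a\sigma_{k'}+C\lambda d^{3/2}(k'/k)^{1/2}.\tag{A7}
$$

This is trivially true for $k>p$ as well.

Let $j=\lceil(\log p/\log a)^{1/2}\rceil$, $k_0=1$ and $k_{i+1}=k_ia^{2(j-i)}$. These are integers, and $k_j=a^{j(j+1)}>p$, so $\sigma_{k_j}=0$. Applying (A7) along this sequence gives $\sigma_1\le C\lambda d^{3/2}ja^j$. The result follows from $j\le C(\log p)^{1/2}$ and $a^j\le a\exp\{(\log p\log a)^{1/2}\}$. □

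### A.5. *Three lemmas for the lower bound*

Let $K_m=(\mathbf 1\mathbf 1^T-I)/m$ be the normalized complete graph on $m\ge2$ nodes. It satisfies $\|K_m\|\le1$ and $1/2\le\|K_m\|_F^2\le1$.

**LEMMA A2.** *Let $d\ge6$, $d'=\lfloor d/2\rfloor$ and $m=2^id'$ for an integer $i\ge0$. There is a symmetric $m\times m$ matrix $A$ with zero diagonal such that $\deg(A)\le d$, $\mathbf 1^T(A-K_m)\mathbf 1=0$ and $\|A-K_m\|\le11d^{-1/2}$.*

*Proof.* Marcus et al. (2015, proof of Theorem 5.5) construct, by repeated 2-lifts of a complete bipartite graph, a $d'$-regular bipartite Ramanujan graph with $m$ nodes on each side. Its biadjacency matrix $B$ satisfies $\|B/d'-\mathbf 1\mathbf 1^T/m\|\le2/\sqrt{d'}$.

The matrix $A'=(B+B^T)^\circ/(2d')$ has degree at most $d$, $\|A'\|\le1$ and $\|A'-K_m\|\le4/\sqrt{d'}$. Both $\mathbf 1^TA'\mathbf 1$ and $\mathbf 1^TK_m\mathbf 1$ lie in $[m(1-1/d'),m]$. Multiplying $A'$ by a factor within $2/d'$ of one makes them equal. The total error is at most $6/\sqrt{d'}\le11/\sqrt d$. □

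The next lemma is an Ising counterpart of the second moment calculation for a sparse spike in Berthet & Rigollet (2013).

**LEMMA A3.** *Let $0\le\beta\le1/4$. Under the uniform law, the density of any $r$-node marginal of $\mathrm{pr}_{\beta K_m}$ has second moment at most $\exp(4\beta^2r^2/m^2)$.*

*Proof.* Assume $\beta>0$, and put $s^2=\beta/\{m(1-\beta)\}\le2\beta/m$. The signs are conditionally independent with common mean $\tanh\phi$, where the scalar $\phi$ has density proportional to

$$
\exp\{-\phi^2/(2s^2)\}\,(e^{-\phi^2/2}\cosh\phi)^m .
$$

The second factor decreases in $|\phi|$, so $|\phi|$ is stochastically smaller than $|N(0,s^2)|$. For an independent copy $\phi'$, symmetry shows that the second moment is

$$
E(1+\tanh\phi\tanh\phi')^r\le E\cosh(r\phi\phi')\le(1-r^2s^4)^{-1/2}\le\exp(r^2s^4).\qquad\square
$$

**LEMMA A4.** *Let $\mu$ be a law on a finite set. Let $f$ be a density with respect to $\mu^{\otimes m}$, with Hoeffding decomposition $f=\sum_Jf_J$. Put $a_r=\sum_{|J|=r}\|f_J\|_2$, and suppose that*

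$$
a_1\le bN^{-1/2},\qquad a_r\le b^r/r!\quad(r\ge2).
$$

*Take $N$ independent blocks with density $f$, add $P-Nm\ge0$ independent coordinates with law $\mu$, and permute all $P$ coordinates uniformly at random. The chi-squared divergence of the resulting law from $\mu^{\otimes P}$ is at most $\sum_{k\ge1}(e^4b^2N/P)^k$.*

*Proof.* Before permutation, each Hoeffding component $F_I$ of the joint density is a product of block components. Hence $c_k=\sum_{|I|=k}\|F_I\|_2$ is the coefficient of $t^k$ in $(1+\sum_{r\ge1}a_rt^r)^N$.

For $|I|=k$, the permutation average of $F_I$ is the mean of $\binom Pk$ orthogonal functions, one for each image of $I$. Each has norm at most $\|F_I\|_2$. Components of different orders are orthogonal, so the divergence is at most $\sum_{k\ge1}\binom Pk^{-1}c_k^2$.

With $z=bt$, the inequality $e^z-z\le e^{z^2}$ gives $1+\sum_ra_rt^r\le\exp(zN^{-1/2}+z^2)$. Taking $z=(k/N)^{1/2}$ yields $c_k^2\le(e^4b^2N/k)^k$. Now use $\binom Pk\ge(P/k)^k$. □

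### A.6. *Proof of Theorem 2*

Throughout, $n$ is sufficiently large in terms of $\epsilon$.

*Step 1: layers and blocks.* Let $L=j+1$, so that $L\le\log_2n$ by (3). For $0\le\ell\le L$, layer $\ell$ consists of $N_\ell$ blocks of $m_\ell$ nodes. Define

$$
\beta_0=0,\qquad\beta_\ell=n^{-1/2}g^{L-\ell}\quad(1\le\ell\le L),\qquad N_0=n^{20},\qquad N_{\ell+1}=N_\ell m_\ell .
$$

Set $m_0=m_L=2$. For $1\le\ell<L$, let $m_\ell$ be the least number of the form $2^i\lfloor d/2\rfloor$, $i\ge0$, that is at least $g^{2(L-\ell)}$. Then $\beta_\ell\le\gamma$ and $n\beta_\ell^2\le m_\ell$ for every $\ell$.

Since $d=d_0g^2/4$ and $g\ge2$, we have $m_{L-i}\le2g^{2i}\max(1,d_04^{-i})$ for $1\le i\le j$. The product of the last factors over $i\ge1$ depends only on $\epsilon$, and $2^jg^j\le g^{2j}\le n$. Therefore

$$
m_\ell\le n^2,\qquad N_L\le n^{22}g^{j^2}.\tag{A8}
$$

Define reference models as follows. Let $\Theta_1^*=0$, and let $\Theta_2^*$ be block diagonal with $\beta_\ell K_{m_\ell}$ on each block of layer $\ell$. For such a block $b$, put $S_b=m_\ell^{-1/2}\mathbf 1^Tx_b$, and let $v_\ell=E(S_b^2)-1$ under $\Theta_2^*$. Then $v_\ell=\langle K_{m_\ell},\Sigma(\beta_\ell K_{m_\ell})-I\rangle$. Proposition 1 in the Frobenius norm gives

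$$
\beta_\ell/4\le v_\ell\le3\beta_\ell/2 .
$$

Put $w_\ell=\gamma^2v_\ell\le\beta_\ell$. Let $R_0$ be the $2\times2$ matrix of ones. For $1\le\ell<L$, take $A_\ell$ from Lemma A2 and set

$$
R_\ell=I+\frac{\beta_\ell-w_\ell}{w_{\ell+1}}(K_{m_\ell}-A_\ell).\tag{A9}
$$

The second term has norm at most $(4g/\gamma^2)\,11d^{-1/2}=1$. Hence $0\preceq R_\ell\preceq2I$ for $0\le\ell<L$.

Under both reference models, $E(x_b^TR_\ell x_b)=m_\ell$. For $\ell=0$, this holds because the block is uniform. For $\ell\ge1$, it holds because the block is exchangeable, while $K_{m_\ell}-A_\ell$ has zero diagonal and entries summing to zero.

For $0\le\ell<L$, let $T_\ell x$ stack the vectors $R_\ell^{1/2}x_b$ over the blocks of layer $\ell$ and the scalars $S_b$ over the blocks of layer $\ell+1$. Its dimension is $M_\ell=2N_{\ell+1}$. We have $\|T_\ell\|^2\le2$ and $\sum_\ell T_\ell^TT_\ell\preceq3I$. Under $\Theta_k^*$,

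$$
E|T_\ell x|^2=M_\ell q_{\ell,k},\qquad q_{\ell,1}=1,\qquad q_{\ell,2}=1+v_{\ell+1}/2\le2.\tag{A10}
$$

*Step 2: the alternatives.* Let $\mathcal W$ be the set of sequences $W=(W_0,\dots,W_{L-1})$ in which $W_\ell$ is an $M_\ell\times M_\ell$ matrix with $\|W_\ell\|\le4M_\ell^{1/2}$. For $W\in\mathcal W$ and $k=1,2$, define

$$
\tilde\Theta_k=\Theta_k^*+\sum_{\ell<L}T_\ell^T\big\{\gamma M_\ell^{-1/2}(W_\ell+W_\ell^T)-2\gamma^2q_{\ell,k}I\big\}T_\ell,\qquad\Theta_k=\tilde\Theta_k^\circ .
$$

Then $\|\Theta_k\|\le2\{\gamma+3(8\gamma+4\gamma^2)\}\le\epsilon$. The matrices $W_\ell$ cancel from the difference:

$$
\Theta_2-\Theta_1=\Theta_2^*-\sum_{\ell<L}w_{\ell+1}(T_\ell^TT_\ell)^\circ .
$$

This matrix is block diagonal. Its blocks are $-w_1(R_0-I)$ in layer 0 and $(\beta_L-w_L)K_2$ in layer $L$. In an intermediate layer, (A9) shows that they equal

$$
(\beta_\ell-w_\ell)K_{m_\ell}-w_{\ell+1}(R_\ell-I)=(\beta_\ell-w_\ell)A_\ell .
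$$

Thus $\deg(\Delta)\le d$ and $\|\Delta\|_{\max}\ge w_1\ge\gamma^2\beta_1/4=\rho$. Adding isolated nodes and relabelling preserves these properties.

*Step 3: the prior on $W$.* Let $Z_k(W)=\sum_x\exp(x^T\tilde\Theta_kx/2)$. Give $W$ the density proportional to

$$
I(W\in\mathcal W)\,Z_1(W)^nZ_2(W)^n
$$

with respect to the law of independent standard normal entries. Weighting by partition functions is the planting device used for random constraint satisfaction problems (Achlioptas & Coja-Oghlan, 2008). Here it cancels the normalizing constants in the likelihood.

From now on, $x=(x^{(1)},\dots,x^{(2n)})$ denotes the pooled data, and $k(i)$ is the population of observation $i$. Let $Q$ be the marginal law of $x$ under the prior, and $P^*$ its law under $(\Theta_1^*,\Theta_2^*)$. Define the $2n\times2n$ matrices

$$
G_\ell=\big(\langle T_\ell x^{(i)},T_\ell x^{(i')}\rangle\big)_{i,i'},\qquad G_\ell^*=M_\ell\,\mathrm{diag}(q_{\ell,k(i)}),\qquad U_\ell=M_\ell^{-1/2}(G_\ell-G_\ell^*),
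$$

and let $U=(U_\ell)_{\ell<L}$. By (A10) and sign symmetry, $U$ has mean zero under $P^*$.

In the joint density of $(W,x)$, the $\ell$th summand of $\tilde\Theta_k$ contributes the factor

$$
\exp\Big\{\gamma M_\ell^{-1/2}\Big\langle W_\ell,\sum_i(T_\ell x^{(i)})(T_\ell x^{(i)})^T\Big\rangle-\gamma^2M_\ell^{-1}\langle G_\ell,G_\ell^*\rangle\Big\}.
$$

The sum over $i$ has the same nonzero eigenvalues as $G_\ell$. Completing the square in $W_\ell$, and then in $G_\ell$, gives

$$
Q(x)=\mathcal Z^{-1}P^*(x)\exp(\gamma^2|U|^2/2)\,\pi(x).\tag{A11}
$$

Here $\mathcal Z$ is a constant, and $\pi(x)$ is the probability of $\mathcal W$ when each standard normal matrix $W_\ell$ is shifted by a matrix of spectral norm $\gamma M_\ell^{-1/2}\|G_\ell\|$.

An $M\times M$ standard normal matrix has spectral norm above $3M^{1/2}$ with probability at most $e^{-M/2}$ (Davidson & Szarek, 2001, Theorem II.13). If $|U_\ell|^2\le M_\ell$, then $\|G_\ell\|\le3M_\ell$ and the shift has norm at most $M_\ell^{1/2}$. Therefore

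$$
\pi(x)\ge1-Le^{-N_0}\quad\text{whenever }|U_\ell|^2\le M_\ell\text{ for all }\ell.\tag{A12}
$$

*Step 4: tilted product laws.* For an array $\Lambda$ of the same shape as $U$, let

$$
P_\Lambda(x)\propto P^*(x)\exp(\gamma\langle\Lambda,U\rangle).
$$

Each entry of $M_\ell^{1/2}U_\ell$ is a sum of at most $M_\ell$ terms, one for each block of layers $\ell$ and $\ell+1$. Each term has mean zero under $P^*$ and, by (A8), absolute value at most $4n^2$. Under $P_\Lambda$, the data on different blocks are therefore independent, and identically distributed within a layer.

Suppose that $|\Lambda|\le n^2$, and put $\kappa_\ell=n^5N_\ell^{-1/2}\le n^{-5}$. The absolute entries of each $\Lambda_\ell$ sum to at most $2n^3$. A block of layer $\ell$ enters only $U_{\ell-1}$ and $U_\ell$, where these exist, and both $M_{\ell-1}$ and $M_\ell$ are at least $N_\ell$. Its contribution to $\gamma\langle\Lambda,U\rangle$ is thus at most $16\gamma\kappa_\ell\le\kappa_\ell/4$ in absolute value. The marginal laws of the data on such a block $b$ satisfy

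$$
|dP_{\Lambda,b}/dP^*_b-1|\le\kappa_\ell.\tag{A13}
$$

Under $P_\Lambda$, each of the terms above has mean at most $4n^{-3}$ in absolute value and variance at most $16n^4$. Hence

$$
E_\Lambda|U_\ell|^2\le4n^2(16M_\ell n^{-6}+16n^4)\le128M_\ell n^{-4}.
$$

Markov's inequality and (A12) give

$$
\inf_{|\Lambda|\le n^2}E_\Lambda(\pi)\to1.\tag{A14}
$$

Taking $\Lambda=0$ shows that $\mathcal Z\ge E_{P^*}(\pi)\ge1/2$.

*Step 5: concentration of $U$ under $Q$.* Let $\mathcal E$ be the event that

$$
\sum_\ell\sum_{i\ne i'}U_{\ell,i,i'}^2\le n^3,\qquad|U_{\ell,i,i}|\le3M_\ell^{1/2}\quad\text{for all }\ell,i .
$$

Given $W$, the observations are independent and satisfy Assumption 1. Each $T_\ell x^{(i)}$ has mean zero and covariance at most $3I$. It follows that $E(U_{\ell,i,i'}^2\mid W)\le9$ for $i\ne i'$, and $E(G_{\ell,i,i}\mid W)\le3M_\ell$. Lemma 1 gives $\mathrm{var}(G_{\ell,i,i}\mid W)\le CM_\ell$. The diagonal condition in $\mathcal E$ holds whenever $G_{\ell,i,i}\le4M_\ell$, so

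$$
Q(\mathcal E^c)\le36L/n+CnL/N_0\to0 .
$$

Now work under $P^*$. Apply Lemma 1 to one observation with $B=M_\ell^{-1/2}T_\ell^TT_\ell$, for which $\|B\|_F\le2$ and $\|B\|\le2M_\ell^{-1/2}$. This gives $P^*(|U_{\ell,i,i}|>u)\le2e^{-cu^2}$ for $0\le u\le3M_\ell^{1/2}$. If $\epsilon_0$ is small enough, then

$$
E_{P^*}\{\exp(2\gamma^2U_{\ell,i,i}^2)\,I(|U_{\ell,i,i}|\le3M_\ell^{1/2})\}\le2 .
$$

Under $P^*$, the variables $U_{\ell,i,i}$ with $\ell$ even are independent, as are those with $\ell$ odd. For $V=\sum_{\ell,i}U_{\ell,i,i}^2$, the Cauchy–Schwarz inequality gives $E_{P^*}\{e^{\gamma^2V}I(\mathcal E)\}\le2^{nL}$. By (A11),

$$
Q(\mathcal E,\ V>2n^3)\le2\exp(-\gamma^2n^3/2)\,2^{nL}\to0 .
$$

Consequently $Q(|U|^2\le3n^3)\to1$.

*Step 6: $Q$ is nearly a mixture of the laws $P_\Lambda$.* Draw $x$ from $Q$ and put $\Lambda=\gamma U(x)+\Xi$, where $\Xi$ is an independent array of $4n^2L$ standard normal variables. By Step 5, $|\Lambda|\le n^2$ with probability tending to one.

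By (A11), the conditional law of $x$ given $\Lambda$ is proportional to $P_\Lambda(x)\pi(x)$. Since $0\le\pi\le1$, its total variation distance from $P_\Lambda$ is at most $1-E_\Lambda(\pi)$. By (A14), $Q$ is within $o(1)$ of a mixture of laws $P_\Lambda$ with $|\Lambda|\le n^2$.

*Step 7: hiding the blocks.* Assign to layer $\ell$ a separate pool of $n^{15}N_\ell$ nodes. By (3) and (A8), each layer fits in its pool, and the pools use at most $2n^{37}g^{j^2}\le p$ nodes. Place each layer in its pool by a uniformly random injection, independently across layers and of $W$. Use the same placement for both populations, and leave all other nodes isolated. By Step 2, this defines a prior on $\mathcal V(d,\rho)$.

Placement is a Markov kernel on the data, so it does not increase total variation. By Step 6, it suffices to treat $P_\Lambda$ uniformly over $|\Lambda|\le n^2$.

Apply Lemma A4 to layer $\ell$. Here $\mu$ is the uniform law of a data column in $\{-1,1\}^{2n}$, and $f$ is the density of a block under $P_\Lambda$. A single column is uniform under $P^*$, so (A13) gives

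$$
a_1\le m_\ell\kappa_\ell\le n^7N_\ell^{-1/2}.
$$

By Lemma A3, the density of $r$ columns of a block under $P^*$ has second moment at most $\exp(4n\beta_\ell^2r^2/m_\ell^2)\le e^{4r}$. Each $f_J$ is an orthogonal projection of the marginal density on $J$. Thus (A13) gives $\|f_J\|_2\le2e^{2r}$ for $|J|=r$, and

$$
a_r\le2e^{2r}m_\ell^r/r!\le n^{7r}/r!.
$$

Lemma A4 applies with $b=n^7$ and $P=n^{15}N_\ell$. Each pool therefore has chi-squared divergence $O(1/n)$ from the uniform law. The pools are independent under $P_\Lambda$, so the total variation distance for all the data is $O(Ln^{-1/2})=o(1)$. Since $\mathcal R$ is at least one minus the distance between the mixture and a null law, $\mathcal R\to1$. □

### A.7. *Proofs of the corollaries*

The risk $\mathcal R$ is nonincreasing in $n$ and in $\rho$.

*Corollary 1*(i). The upper bound follows from Theorem 1(i). For the standard lower bound, let $\Theta_1=0$ and let $\Theta_2$ have one uniformly chosen edge of weight $\rho$. The chi-squared divergence from the uniform law is $\{(1+\tanh^2\rho)^n-1\}/\binom p2$. It tends to zero if $n\le\rho^{-2}\log p$.

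*Corollary 1*(ii). Theorem 1(iii) applies with a sample size of order

$$
d^4\rho^{-2}(\log p)^2\exp[\{2\log p\log(16d)\}^{1/2}].
$$

Since $\log d=o(\log p)$, this is eventually at most $p$, and the prefactor is negligible on the logarithmic scale.

For the lower bound, take $j=\lfloor(\log p/\log g)^{1/2}\rfloor-41$ and $n=\lceil g^{2j}/\gamma^2\rceil$. Then $j\to\infty$ and $\gamma/2\le g^jn^{-1/2}\le\gamma$. For large $p$,

$$
n^{40}g^{j^2}\le(2/\gamma^2)^{40}g^{j^2+80j}\le g^{(j+41)^2}\le p .
$$

Theorem 2 applies with separation at least $\gamma^3/8$. Hence $\log n^*\ge2j\log g$, which is the stated bound because $g^2=4d/d_0$.

*Corollary 2.* The upper bound is Theorem 1(iii). For the lower bound, take $j=\lfloor\{\log p/(41\log g)\}^{1/2}\rfloor$. Then $n^{40}g^{j^2}\le p$ and $g^j=n^{o(1)}$, so Theorem 2 applies.

*Corollary 3.* When all null hypotheses are true, the false discovery rate equals the probability of making any discovery. By Theorem 2, the prior average of that probability is at most $\alpha+o(1)$. □
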